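# A Dual Averaging Method with Cycle-wise Lazy Evaluation: Optimal Regret in Almost-Linear Time for Graph-Structured Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study online convex optimization with sparse gradients and a fixed regularizer. When the regularizer is decomposable, lazy evaluation makes the cost of a round proportional to the number of nonzeros in the gradient.

Many regularizers are not decomposable. Examples are the fused lasso on a graph, Laplacian penalties, order constraints, and the overlapping $\ell_\infty$ group lasso. For these, the standard methods solve a network flow problem in every round. We observe that, under the OMv conjecture, no lazy implementation can follow their iterates in almost-linear time.

We show that their regret can nevertheless be attained in almost-linear time. For sums of convex functions of differences along the $m$ edges of an arbitrary graph, we give a deterministic method with regret at most $4GD\sqrt T$ against an adaptive adversary. Here $G$ bounds the gradients and $D$ bounds the comparator. With a ridge term, the regret is $\mathcal O(\log T)$. All $T$ rounds together take time $(m+T+N)^{1+o(1)}$, where $N$ is the total number of nonzeros in the gradients. Every iterate is feasible, and any of its components can be read in subpolynomial time.

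**Keywords:** online optimization; regret analysis; lazy evaluation; dynamic graph algorithms

## 1 Introduction

Our subject is the online version of the problem

$$\min\ \sum_{t=1}^T\{f_t(x)+r(x)\},\qquad x\in\mathbb R^n. \tag{1}$$

In round $t$, the algorithm fixes $x_t$. An adversary, who may inspect $x_t$, then chooses a convex loss $f_t$ and returns the nonzero components of a subgradient $g_t\in\partial f_t(x_t)$. The regret against $u\in\operatorname{dom}r$ is

$$R(T,u)=\sum_{t=1}^T\{f_t(x_t)+r(x_t)-f_t(u)-r(u)\}.$$

Three features define our setting.

(i) The losses are arbitrary, subject to $\|g_t\|\le G$.

(ii) The supports $I_t$ of the vectors $g_t$ are small, so that $N=\sum_t|I_t|$ may be far below $nT$.

(iii) The regularizer couples the variables along a graph.

To make (iii) precise, let $H$ be a weakly connected directed multigraph with edge set $E$, where $|E|=m$. Its vertices are $0,1,\dots,n$ and possibly some auxiliary vertices. A *potential* is a function $p$ on the vertices with $p_0=0$. Write $x(p)=(p_1,\dots,p_n)$, and $(Bp)_e=p_v-p_u$ for $e=(u,v)$. Given $\lambda\ge0$ and convex functions $\psi_e:\mathbb R\to[0,+\infty]$ with $\psi_e(0)=0$, let

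$$r(x)=\frac\lambda2\|x\|^2+\min_{p:\,x(p)=x}\Psi(p),\qquad \Psi(p)=\sum_{e\in E}\psi_e((Bp)_e). \tag{2}$$

Edges at vertex $0$ give decomposable terms, such as the L1 norm and box constraints. The other edges give the weighted fused lasso, Laplacian and Huber penalties, and isotonic or Lipschitz constraints, in any combination.

The overlapping group penalty $\sum_j\lambda_j\max_{i\in P_j}|x^{(i)}|$ of [17] is also covered. Write $x=x_+-x_-$ with $x_\pm\ge0$. For each group $P_j$, add an auxiliary vertex that dominates its $x_\pm^{(i)}$ and costs $\lambda_j$ per unit. The new penalty is at least the old one, with equality when $x_\pm$ are the positive and negative parts of $x$. This replaces $G$ by $\sqrt2G$.

Forward-backward splitting (FOBOS) [8] and regularized dual averaging (RDA) [22] have regret $\mathcal O(\sqrt T)$, and $\mathcal O(\log T)$ under strong convexity. Both orders are optimal [1]. For the usual decomposable regularizers, lazy evaluation reduces the cost of a round to $\mathcal O(|I_t|)$ [8, 12, 15], and a logarithmic overhead suffices for the L1 ball [7]. Togari and Yamashita [20], whose report is our starting point, let the lazy iterates depart from those of FOBOS and bound their regret directly. Their analysis requires a decomposable $r$ and bounded gaps between the updates of each component.

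For a general graph, we know of no method that combines optimal regret with a comparable cost. A proximal step for (2) is a flow problem on all of $H$, and online ADMM [21] also visits every edge in every round. Holding the iterate fixed for $k$ rounds divides the cost by $k$, but multiplies the regret bound by $\sqrt k$. Sampling edges makes the bound depend on the Lipschitz constants of the $\psi_e$, and does not enforce constraints.

We remove this trade-off. Theorem 1 gives both optimal regret bounds, with absolute constants, in total time $(m+T+N)^{1+o(1)}$. Up to the $o(1)$, this is the time needed to read the input. No assumption is made on the degrees of $H$ or on the frequencies of the features.

The method keeps a dual flow and changes it only along cycles that improve a dual objective substantially. An adversary can create many such cycles. However, every improvement is also subtracted from the regret bound. After a prescribed amount of work, the method has therefore gained enough to double its tolerance. The regret cannot be arbitrarily negative, so this happens only logarithmically often. A second ingredient is a data structure that reads single components of a feasible primal point from the dual flow.

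Section 2 explains why exact lazy evaluation fails and states the two graph data structures that we use. Section 3 describes the method, and Section 4 bounds its regret and running time. Section 5 shows how to read the iterates, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $x^{(i)}$ for a component of $x$, and $\psi_e^*$ for the conjugate of $\psi_e$. The number $M\ge n+m+T+N$ is an upper bound known in advance. By increasing it, we may assume that it exceeds a suitable constant. A positive number is *polynomially bounded* if it lies in $[M^{-\mathcal O(1)},M^{\mathcal O(1)}]$. The letter $C$ denotes constants that depend only on these exponents for the input. Arithmetic operations, elementary functions, and evaluations of $\psi_e$ have unit cost.

Several ideas come from earlier work. Shalev-Shwartz and Singer [18] analyzed regret through improvements of a dual objective. Descent along minimum-ratio cycles comes from [6]. It was applied to incremental flow problems in [3, 5], and [14] uses a related descent on a fixed energy. Our smoothing is a one-dimensional log-Laplace transform, as in the entropic barrier [4]. Section 5 combines a hierarchy in the style of [19] with Whitney-type extension by partitions of unity, as in [13].

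## 2 Preliminaries

### 2.1 Limits of Exact Lazy Evaluation

With stepsize $\alpha$ and parameter $\nu$, FOBOS and RDA are respectively

$$x_{t+1}=\operatorname*{argmin}_x\Big\{\langle g_t,x\rangle+r(x)+\frac{\|x-x_t\|^2}{2\alpha}\Big\},\qquad
x_t=\operatorname*{argmin}_x\Big\{\sum_{j<t}\langle g_j,x\rangle+t\,r(x)+\frac\nu2\|x\|^2\Big\}.$$

An exact lazy implementation reproduces components of these iterates on request. A simple reduction shows that this is too much to ask for (2).

**Proposition 1.** *Assume the online matrix-vector (OMv) conjecture [9], and let $\alpha=\nu=1$. For no $\varepsilon>0$ can $\mathcal O(M)$ requested components of the FOBOS or RDA iterates be returned online, with error at most $1/10$, in total time $\mathcal O(M^{3/2-\varepsilon})$. This holds even when $r$ consists of order and box constraints.*

*Proof.* Suppose that we are given a $k\times k$ Boolean matrix, followed by $k$ pairs of index sets $(P,P')$. For each pair, we must decide online whether $P\times P'$ contains a one. By [9], the conjecture excludes total time $\mathcal O(k^{3-\varepsilon})$ for this task.

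Take variables $a_i,b_j\in[-10,10]$, with $a_i\le b_j$ whenever entry $(i,j)$ is one. Given $(P,P')$, define a point $\xi$ by $a_i=1$ on $P$, $a_i=-3$ off $P$, $b_j=-1$ on $P'$, and $b_j=3$ off $P'$. For RDA, choose the next gradient so that the gradients sum to $-\xi$. For FOBOS, use $\tilde x_t-\xi$, where $\tilde x_t$ is the returned approximation of $x_t$.

In both cases, the next iterate is the projection of a point within $1/10$ of $\xi$ in every component. If $P\times P'$ contains no one, that point is feasible. Otherwise, every feasible point differs from $\xi$ by at least $1$ in some component. Reading $2k$ components distinguishes the two cases, and $M=\mathcal O(k^2)$. □

### 2.2 Dynamic Graph Data Structures

Consider a graph with $\mathcal O(M)$ edges, polynomially bounded *lengths* $\ell_e$, and *prices* $c_e$ with $|c_e|\le M^{\mathcal O(1)}$. Lengths are undirected, whereas prices and flows change sign with the direction of traversal. A *circulation* is a flow that is conserved at every vertex. Put $\|\Delta\|_\ell=\sum_e\ell_e|\Delta_e|$.

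We use two results of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [5], which build on [10]. Both are deterministic and allow polynomially many adaptive updates. The first is their fully dynamic minimum-ratio cycle structure, together with its dynamic-tree bookkeeping of the flow. A simpler construction is given in [11].

**Fact 1** ([5, Section 3]). *There are a number $A=M^{o(1)}$, $A\ge1$, and a data structure that is initialized with a circulation $y$ and polynomially bounded $q,\delta>0$, and supports the following operations.*

- *Improve. This either certifies that $\langle c,\Delta\rangle\ge-Aq\|\Delta\|_\ell$ for all circulations $\Delta$, or adds to $y$ a circulation with $\|\Delta\|_\ell\le\delta$ and $\langle c,\Delta\rangle\le-q\delta$. In the second case, it reports some edges with their current flows.*
- *Update. This changes the price of any edge, or the length of an edge that has just been reported.*

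*Between operations, $\ell_e|y_e-\bar y_e|\le\delta$ for every edge, where $\bar y_e$ is its last reported or initial flow. Initialization and $k$ operations take time $(M+k)M^{o(1)}$, including all reports. The whole of $y$ can be output in time $M^{1+o(1)}$.*

The second result is their sparse neighborhood cover.

**Fact 2** ([5, Sections 4 and 6]). *Let a graph of bounded degree undergo edge insertions and deletions, and let $\rho\ge1$. For some $\gamma_0=M^{o(1)}$, one can explicitly maintain a forest with the following properties. Its nodes are copies of vertices, its edges are copies of edges between the corresponding vertices, and some nodes are marked. The vertices having a marked copy in a given tree form a cluster.*

- *Each vertex has at most $\gamma_0$ marked copies.*
- *Every ball of radius $\rho$ is contained in a cluster.*
- *Any two marked nodes of one tree are at distance at most $\gamma_0\rho$ in that tree.*

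*Initialization takes time $M^{1+o(1)}$. The amortized time and number of changes per update are $M^{o(1)}$.*

## 3 Dual Averaging with Cycle-wise Lazy Evaluation

We impose the following numerical conditions.

**Assumption 1.** *There is a polynomially bounded $U\ge1$ for which the following hold.*

*(i) Each $\psi_e$ is $U$-Lipschitz on its domain, which is a known compact interval $J_e\subseteq[-U,U]$.*

*(ii) Some potential $p^\circ$ satisfies $(Bp^\circ)_e\pm1/U\in J_e$ for all $e$.*

*(iii) The number $G$ is polynomially bounded, and so is $\lambda$ unless it is zero.*

A penalty such as $|s|$ or $s^2$ is simply restricted to an interval large enough for all comparators of interest. The number $U$ will not appear in the regret.

Fix $\nu$, either zero or polynomially bounded, with $\nu+\lambda>0$. Define

$$\alpha_t=\frac1{\nu+\lambda t},\qquad S=G^2\sum_{t=1}^T\alpha_t,\qquad \Lambda=M\log^2M,\qquad \mu_0=\frac S\Lambda .$$

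Form $\hat H$ by adding to $H$ a *data edge* $(0,i)$ for each $i=1,\dots,n$. The method keeps a circulation $(y,w)$ on $\hat H$, with $y$ on $E$ and $w$ on the data edges. Conservation gives

$$\langle y,Bp\rangle+\langle w,x(p)\rangle=0\quad\text{for every potential }p. \tag{3}$$

It also keeps the round number $t$, the sum $\theta=\sum_{j<t}g_j$, and a tolerance $\mu\ge\mu_0$. Put $z=\alpha_t(tw-\theta)$ and

$$\Phi=\frac{\|z\|^2}{2\alpha_t}+\mu\sum_{e\in E}\log\Big(\frac1{|J_e|}\int_{J_e}e^{\,t(y_es-\psi_e(s))/\mu}\,ds\Big). \tag{4}$$

This is a smoothed dual objective for the RDA subproblem. We have $\partial\Phi/\partial w^{(i)}=tz^{(i)}$. Likewise, $\partial\Phi/\partial y_e$ is $t$ times the mean of the density proportional to the integrand in (4). The next lemma gives a scale on which this mean is stable.

**Lemma 1.** *Let $V$ be continuous and convex on a nondegenerate compact interval $J$, with minimum $V(s_0)=0$. Let $\ell_0$ be the length of $\{V\le1\}$, and let $\ell\in[\ell_0,2\ell_0]$. For $0\le a\le1$ and $|b|\le1/2$, put*

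$$V_{a,b}(s)=(1+a)V(s)-b(s-s_0)/\ell,$$

*and let $\bar s(a,b)$ be the mean of the density proportional to $e^{-V_{a,b}}$. There is an absolute constant $C_0$ such that:*

*(i) $|\bar s(a,b)-\bar s(0,0)|\le C_0(a+|b|)\ell$;*

*(ii) if $|s-\bar s(0,0)|\le\ell/50$, then $s\in J$ and $V_{a,b}(s)-\min V_{a,b}\le C_0$.*

*Proof.* Translate and scale so that $s_0=0$ and $\ell_0=1$. Convexity gives $V(s)\ge|s|-1$. Integration over $\{V\le1\}$ gives $\int e^{-V_{a,b}}\ge e^{-5/2}$. Moreover,

$$\int_J(1+|s|)^2(1+V)e^{-V_{a,b}}\,ds\le C\int_{\mathbb R}(1+|s|)^2e^{-|s|/4}\,ds,$$

since $(1+V)e^{-V}\le Ce^{-3V/4}$. Hence $\partial_a\bar s=-\operatorname{Cov}(s,V)$ and $\partial_b\bar s=\operatorname{Var}(s)/\ell$ are bounded by absolute constants. This proves (i), and also shows that $\mathrm EV\le C$.

For $a=b=0$, the density is log-concave and at most $e$. Each side of its mean has probability at least $1/e$ by Grünbaum's inequality [16]. Thus each of the events $s\ge\bar s(0,0)+1/25$ and $s\le\bar s(0,0)-1/25$ has probability at least $1/e-e/25>1/4$. By Markov's inequality, each contains a point of $J$ with $V\le4\mathrm EV$.

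Every $s$ in (ii) lies between these two points. Therefore $s\in J$, $V(s)\le C$, and $|s|\le C$. Since $\min V_{a,b}\ge-1/2$, (ii) follows. □

The iterates are supplied by the following data structure, which we construct in Section 5.

**Proposition 2.** *Let the lengths and prices of a connected graph, as in Section 2.2, undergo polynomially many updates. There are a number $K=M^{o(1)}$, $K\ge1$, and a deterministic data structure with the following property. Whenever some potential $p^*$ satisfies $|(Bp^*)_e-c_e|\le\ell_e$ for all edges, the structure defines a potential $p$ with*

$$|(Bp)_e-c_e|\le K\ell_e\quad\text{for all edges}.$$

*The potential $p$ does not depend on the queries, and any $p_v$ can be read in time $M^{o(1)}$. Initialization takes time $M^{1+o(1)}$, and an update takes amortized time $M^{o(1)}$.*

Set

$$C_1=5C_0+5,\qquad \kappa=\frac1{50\,(KA(C_1+1)+5)},\qquad q=(C_1+1)\kappa,\qquad Z=\lceil\Lambda/\kappa^2\rceil .$$

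The run is divided into *epochs*. During an epoch that starts in round $\tau$, the tolerance $\mu$ is fixed and $t\le(1+\kappa)\tau$. At its start, we initialize Fact 1 on $\hat H$ with the current circulation and $\delta=\kappa\mu/\tau$. We also initialize Proposition 2, with the same prices and with lengths $Aq\ell_e$. All later changes are passed to both structures. Lengths and prices are chosen as follows.

**Edges of $H$.** Let $V$ be $(\tau/\mu)(\psi_e(s)-\bar y_es)$ minus its minimum. Choose $\ell_e$ as in Lemma 1, and choose $c_e$ within $\kappa\ell_e$ of $\bar s(0,0)$. Recompute them only when $e$ is reported.

This takes time $(\kappa^{-1}\log M)^{\mathcal O(1)}$ when $V$ has a polynomially bounded Lipschitz constant. Ternary search finds $s_1$ with $V(s_1)\le1/4$. The set $\{V\le V(s_1)+1\}$ has length in $[\ell_0,5\ell_0/4]$, so bisection gives $\ell_e$. The function $e^{-V}$ is unimodal and has exponential tails. Riemann sums of mesh $\kappa^2\ell_e$, within distance $\mathcal O(\ell_e\log\kappa^{-1})$ of $s_1$, therefore give $c_e$.

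**Data edges.** Every data edge has length $\ell_i=\sqrt{\mu\alpha_\tau}$. Let $\bar z^{(i)}=\alpha_t(t\bar w^{(i)}-\theta^{(i)})$, where $\bar w^{(i)}$ is the last reported flow. The price $c_i$ is reset to $\bar z^{(i)}$ when the epoch starts, when the edge is reported, and when $\theta^{(i)}$ changes.

The price is also reset when it *expires*, meaning that the growth of $t$ has caused $|\bar z^{(i)}-c_i|>\kappa\ell_i$. Between resets, $\bar z^{(i)}$ is an explicit monotone function of $t$. Expiry times can thus be computed in advance and kept in a priority queue.

---

**Algorithm 1** Dual Averaging with Cycle-wise Lazy Evaluation

**Step 0:** Set $t=1$, $\theta=0$, $(y,w)=0$ and $\mu=\mu_0$. Start an epoch.

**Step 1:** Call Improve. If it returns a certificate, go to Step 2. Otherwise, update the reported edges. If this was the $Z$th improvement at the current $\mu$, double $\mu$ and start a new epoch. Repeat Step 1.

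**Step 2:** Play $x_t=x(p)$, where $p$ is the potential of Proposition 2. Receive $g_t$.

**Step 3:** Add $g_t$ to $\theta$ and increase $t$ by one. Stop if $t=T+1$. If $t>(1+\kappa)\tau$, start a new epoch. Otherwise, reset the prices of the data edges that were touched by the gradient or have expired. Go to Step 1.

---

The hypothesis of Proposition 2 holds in Step 2. Indeed, give each edge the cost $c_e+Aq\ell_e$ forwards and $-c_e+Aq\ell_e$ backwards. The certificate excludes negative cycles, so the distances from vertex $0$ form a suitable $p^*$.

## 4 Regret Bound and Running Time

**Theorem 1.** *Let $r$ have the form (2), and suppose that Assumption 1 holds. For every adaptively chosen sequence of convex losses with $\|g_t\|\le G$, Algorithm 1 plays points $x_t\in\operatorname{dom}r$ and has the following properties.*

*(i) If $D$ is polynomially bounded and $\nu=2G\sqrt T/D$, then*

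$$R(T,u)\le4GD\sqrt T\qquad\text{for all }u\in\operatorname{dom}r\text{ with }\|u\|\le D.$$

*(ii) If $\lambda>0$ and $\nu=0$, then*

$$R(T,u)\le\frac{6G^2(1+\log T)}\lambda\qquad\text{for all }u\in\operatorname{dom}r.$$

*(iii) The total running time is $M^{1+o(1)}$. In addition, any component of the current iterate can be read in time $M^{o(1)}$.*

For the logistic or hinge loss, a subgradient is obtained by reading the components that occur in the current sample. Thus, if $N$ counts the nonzeros of the samples, the whole learning process takes time $M^{1+o(1)}$.

The proof tracks $\Phi$. Lemmas 2–6 apply as long as all earlier inputs to the data structures have stayed in a fixed polynomial range. After Lemma 6, we check that they always do. We write $\sigma=\sqrt{\mu\alpha_t}$.

**Lemma 2.** *Every improvement in Step 1 decreases $\Phi$ by at least $\kappa^2\mu$. In Step 2, we have*

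$$\|x_t-z\|_\infty\le\sigma,\qquad \psi_e((Bp)_e)+\psi_e^*(y_e)-y_e(Bp)_e\le\frac{C_0\mu}t\quad(e\in E). \tag{5}$$

*In particular, $x_t\in\operatorname{dom}r$.*

*Proof.* Along the segment traversed by an improvement, the flow on each edge is within $2\delta/\ell_e$ of its last reported value. For $e\in E$, the density in (4) is therefore that of Lemma 1, with

$$a=t/\tau-1\le\kappa,\qquad |b|=(t/\mu)\,\ell_e|y_e-\bar y_e|\le4\kappa.$$

For a data edge, $|z^{(i)}-\bar z^{(i)}|\le2t\alpha_t\delta/\ell_i\le4\kappa\ell_i$. Consequently, on the whole segment, every partial derivative of $\Phi/t$ is within $C_1\kappa\ell_e$ of $c_e$. The change in $\Phi$ is at most

$$t(-q\delta+C_1\kappa\delta)=-t\kappa\delta\le-\kappa^2\mu.$$

In Step 2, the difference of $p$ across each edge of $\hat H$ is within $KAq\ell_e$ of its price, and $KAq+5\kappa=1/50$. On a data edge, this gives $|x_t^{(i)}-z^{(i)}|\le\ell_i/50\le\sigma$, because $\alpha_\tau\le2\alpha_t$. On $e\in E$, Lemma 1 (ii) applies to $s=(Bp)_e$. Multiplying its conclusion by $\mu/t$ gives (5). □

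When $t$ increases, $z$ drifts even in components that the gradient does not touch. The direction of this drift is

$$\omega=w-\lambda z=(1-\lambda t\alpha_t)\,w+\lambda t\alpha_t\,\frac\theta t, \tag{6}$$

a convex combination of $w$ and $\theta/t$. The graph structure lets us bound it in the L1 norm as well as the Euclidean norm.

**Lemma 3.** *In Step 2,*

$$\|\omega\|\le G+\frac{C\sigma\sqrt M}{t\alpha_t},\qquad \|\omega\|_1\le2G\sqrt{\frac Mt}+\frac{C\sigma M}{t\alpha_t},\qquad \|x_t\|\le2t\alpha_tG+C\sigma\sqrt M.$$

*Proof.* Both $\psi_e$ and $\psi_e^*$ are nonnegative, so (5) gives $y_e(Bp)_e\ge-C_0\mu/t$. Let $\chi:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz with $\chi(0)=0$, and apply it componentwise. Then $(B\chi(p))_e$ equals $(Bp)_e$ times a number in $[0,1]$. Put $\zeta=t\alpha_tw$. Applying (3) to $\chi(p)$ yields

$$\langle\zeta,\chi(x_t)\rangle\le C_0\sigma^2M. \tag{7}$$

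By (5), we can write $x_t=\zeta-\alpha_t\theta+\xi$ with $\|\xi\|_\infty\le\sigma$.

First take $\chi(s)=s$. Then $\|\zeta\|^2\le C_0\sigma^2M+\|\zeta\|(\alpha_t\|\theta\|+\sigma\sqrt n)$, and hence

$$\|\zeta\|\le\alpha_t\|\theta\|+C\sigma\sqrt M.$$

Next let $\chi$ be the projection onto $[-\sigma,\sigma]$. Since $s\chi(s)\ge\sigma|s|-\sigma^2$, (7) gives

$$\sigma\|x_t\|_1-n\sigma^2\le\langle x_t,\chi(x_t)\rangle\le C_0\sigma^2M+\sigma\alpha_t\|\theta\|_1+n\sigma^2.$$

It follows that $\|\zeta\|_1\le2\alpha_t\|\theta\|_1+C\sigma M$.

Finally, $\|\theta\|\le tG$ and $\|\theta\|_1\le G\sum_{j<t}\sqrt{|I_j|}\le G\sqrt{tM}$. The claims follow from (6) and the expression for $x_t$. □

**Lemma 4.** *Let $\Phi$ and $\Phi^+$ be the values before and after Step 3 of round $t$. Then*

$$\Phi^+-\Phi+\langle g_t,x_t\rangle+r(x_t)\le3\alpha_tG^2+C\mu\Big(|I_t|+\frac Mt\Big).$$

*Proof.* The circulation and $\mu$ do not change. Since $1/\alpha_{t+1}=1/\alpha_t+\lambda$, the new value of $z$ is

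$$z^+=z+\alpha_{t+1}(\omega-g_t). \tag{8}$$

The first term of (4) thus increases by

$$\frac\lambda2\|z\|^2+\langle z,\omega-g_t\rangle+\frac{\alpha_{t+1}}2\|\omega-g_t\|^2.$$

Each integrand in (4) is multiplied by at most $e^{\psi_e^*(y_e)/\mu}$. By (5) and (3), the second term of (4) increases by at most

$$\sum_e\psi_e^*(y_e)\le-\langle w,x_t\rangle-\Psi(p)+\frac{C_0\mu M}t.$$

Now use $w=\omega+\lambda z$ and $r(x_t)\le\frac\lambda2\|x_t\|^2+\Psi(p)$. The left-hand side of the lemma is at most

$$\frac\lambda2\|z-x_t\|^2+\langle z-x_t,\omega-g_t\rangle+\frac{\alpha_t}2\|\omega-g_t\|^2+\frac{C_0\mu M}t.$$

By (5), Lemma 3 and $\lambda\sigma^2\le\mu/t$, this is at most

$$2\alpha_tG^2+C\sigma G\Big(\sqrt{|I_t|}+\sqrt{M/t}\Big)+\frac{C\mu M}t.$$

Since $\sigma G=\sqrt{\mu\cdot\alpha_tG^2}$, the middle term is at most $\alpha_tG^2+C\mu(|I_t|+M/t)$. □

We next compare $\Phi$ with the primal objective

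$$F(u)=\langle\theta,u\rangle+t\,r(u)+\frac\nu2\|u\|^2.$$

**Lemma 5.** *At all times, and for every $u\in\operatorname{dom}r$,*

$$\Phi\ge-F(u)-C\mu M\log M,\qquad \Phi\ge\frac{\|y\|_1}{2U}-(1+\mu)M^C.$$

*Proof.* Let $p'$ be a potential with $(Bp')_e\pm a\in J_e$ for all $e$, where $a>0$, and put $u'=x(p')$. We have

$$\frac{\|z\|^2}{2\alpha_t}\ge\langle tw-\theta,u'\rangle-\frac{\|u'\|^2}{2\alpha_t}.$$

Restrict the integral for $e$ in (4) to $(Bp')_e+[a/2,a]$ if $y_e\ge0$, and to $(Bp')_e-[a/2,a]$ otherwise. Summing and using (3), we obtain

$$\Phi\ge-\Big(\langle\theta,u'\rangle+t\Psi(p')+\frac{\|u'\|^2}{2\alpha_t}\Big)+\frac{ta}2\|y\|_1-tmUa-\mu m\log\frac{4U}a. \tag{9}$$

Since $H$ is connected, all entries of a potential in $\operatorname{dom}\Psi$ are at most $MU$ in absolute value. Taking $p'=p^\circ$ and $a=1/U$ proves the second claim.

For the first, let $p^u$ attain the minimum in (2) at $u$. Take $p'=(1-\varepsilon)p^u+\varepsilon p^\circ$ and $a=\varepsilon/U$. The expression in parentheses in (9), plus $tmUa$, is at most $F(u)+\varepsilon M^C$. A polynomially small $\varepsilon$ makes this error at most $\mu_0$, while $\log(4U/a)\le C\log M$. □

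The next lemma is the central step. It shows that the work already done pays for each increase in the tolerance.

**Lemma 6.** *Between any two operations, with $t\le T+1$, every $u\in\operatorname{dom}r$ satisfies*

$$\sum_{j<t}\{\langle g_j,x_j\rangle+r(x_j)\}-F(u)\le4S-\frac{\mu\Lambda}2. \tag{10}$$

*Moreover, $\mu\le CT\mu_0$ and $\|y\|_1\le M^C$.*

*Proof.* Initially $\Phi\le0$. Doubling $\mu$ does not increase $\Phi$, because $\mu\log\mathrm E e^{X/\mu}$ is nonincreasing in $\mu$ for every bounded random variable $X$.

By Lemma 2, the $Z$ improvements made at an earlier tolerance $\mu'$ decrease $\Phi$ by at least $\mu'\Lambda$. The earlier tolerances sum to $\mu-\mu_0$. Summing Lemma 4, and using that the tolerance never decreases, we get

$$\Phi+\sum_{j<t}\{\langle g_j,x_j\rangle+r(x_j)\}\le3S+C\mu M\log M-(\mu-\mu_0)\Lambda\le4S-\frac34\mu\Lambda. \tag{11}$$

The last step uses $\Lambda=M\log^2M$ and that $M$ is large. For the same reason, Lemma 5 gives $\Phi\ge-F(u)-\mu\Lambda/4$. This proves (10).

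Now take $u=0$, for which $F(u)=0$. Since $r\ge0$, Lemma 3 and the Cauchy–Schwarz inequality give

$$\frac{\mu\Lambda}2\le4S+G\sum_{j<t}\|x_j\|\le4S+2TS+C\sqrt{\mu MTS}\le CTS+\mu M.$$

Hence $\mu\le CTS/\Lambda=CT\mu_0$. The same estimate and (11) show that $\Phi\le CTS$. The second part of Lemma 5 then bounds $\|y\|_1$. □

We can now check the range of the inputs. Lemma 6 and conservation bound $y$, $w$ and $\mu$ by powers of $M$. Thus all prices and the Lipschitz constants of all functions $V$ are at most $M^C$, and all lengths are polynomially bounded. Since $1/M\le Aq\le1$, the same is true of the lengths given to Proposition 2. None of the exponents depends on $A$, $K$ or $\kappa$. We may therefore fix the polynomial range first, and induction on the operations shows that it is never left.

*Proof of Theorem 1.* Feasibility was shown in Lemma 2. Apply (10) at $t=T+1$ to the point $Tu/(T+1)$. Since $r$ is convex and $r(0)=0$, this gives

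$$R(T,u)\le\sum_{t=1}^T\{\langle g_t,x_t-u\rangle+r(x_t)-r(u)\}\le\frac\nu2\|u\|^2+G\|u\|+4S. \tag{12}$$

In case (i), $S\le GD\sqrt T/2$, so the right-hand side is at most $3GD\sqrt T+GD$.

In case (ii), the middle expression in (12) is largest when $u$ minimizes $\langle\theta,u\rangle+Tr(u)$. Comparison with $u=0$ shows that this minimizer has norm at most $2G/\lambda$. Together with $S\le G^2(1+\log T)/\lambda$, this proves (ii).

For (iii), Lemma 6 allows only $\mathcal O(\log M)$ doublings. There are therefore $\mathcal O(\kappa^{-1}\log M)$ epochs and $T+\mathcal O(Z\log M)$ calls to Improve. The gradients cause at most $N$ price resets.

It remains to count expiries. Between a reset and the following expiry, $\bar w^{(i)}$ and $\theta^{(i)}$ are constant, and $\bar z^{(i)}$ moves by more than $\kappa\ell_i$. By (6) and the calculation in (8), its movement from round $t$ to round $t+1$ is at most $\alpha_t(|\omega^{(i)}|+\delta/\ell_i)$. Here $\omega$ is taken in Step 2 of round $t$. Since $\ell_i\ge\sigma$, Lemma 3 bounds the number of expiries by

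$$\sum_{t=1}^T\frac{\alpha_t}{\kappa\sigma}\Big(\|\omega\|_1+\frac{n\delta}\sigma\Big)
\le\frac C\kappa\sum_{t=1}^T\Big(\sqrt{\frac{\alpha_tG^2}{\mu_0}\cdot\frac Mt}+\frac Mt\Big)
\le\frac C\kappa\Big(\frac S{\mu_0}+M\log M\Big)\le\frac{C\Lambda}\kappa.$$

As $1/\kappa=M^{o(1)}$, all these counts are $M^{1+o(1)}$. Each improvement moves the flow by at most $\delta$ in $\|\cdot\|_\ell$, and so accounts for $M^{o(1)}$ reported edges on average in the bookkeeping of Fact 1. The bounds of Fact 1 and Proposition 2 now give (iii). □

**Remark.** The use of flow algorithms is not incidental, because any method with the guarantees of Theorem 1 approximates directed minimum cuts. Let the sink be vertex $0$, the source be vertex $1$, and the minimum cut value be $c^*$. Take $r(x)=\sum_{(u,v)}\mathrm{cap}_{uv}\max\{x^{(u)}-x^{(v)},0\}$ on $[0,1]^n$, and $f_t(x)=-Gx^{(1)}$. Integration over level sets gives $r(x)\ge c^*x^{(1)}$. For $D=\sqrt n$ and $T\ge256n/\varepsilon^2$, part (i) forces the average of $x_t^{(1)}$ to be at most $1/4$ if $c^*\ge(1+\varepsilon)G$, and at least $3/4$ if $c^*\le(1-\varepsilon)G$.

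## 5 Reading the Iterates

This section proves Proposition 2. We maintain a short hierarchy of vertex sets and define $p$ by extending it from each set to the next larger one. The extension is evaluated only where a query needs it.

*Proof of Proposition 2.* Replace each vertex by a path of copies, one for each incident edge. Give this path price zero and total length at most a fixed lower bound on all edge lengths. The hypothesis is preserved, and the degrees are now bounded. Scale lengths and prices by a common factor so that all lengths are at least $M$.

Let $X$ be the new vertex set, with a fixed order, and let $d$ be its shortest-path metric. Call a function $p$ on a subset of $X$ *$K'$-good* if $p-p^*$ is $K'$-Lipschitz there. It suffices to construct an $M^{o(1)}$-good function on $X$. Indeed, fixed copies of the ends of an original edge $e$ are at distance at most $3\ell_e$, so we may take $K=3K'+1$. Subtracting a constant ensures $p_0=0$.

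**Clusters and local solutions.** Maintain Fact 2 for $\rho=1,2,4,\dots$, up to a fixed polynomial bound on the diameter. Treat every update as a deletion followed by an insertion. A cluster $Q$ at scale $\rho$ has *width* $s(Q)=\gamma_0\rho$, which bounds its diameter. Clusters of different trees are regarded as distinct.

For a suitable $\gamma=M^{o(1)}$ with $\gamma\ge\log M$, we have the following.

- Each vertex has at most $\gamma$ marked copies over all scales.
- Every ball whose radius $\rho$ is between $1$ and the diameter lies in a cluster with $\rho\le s(Q)\le\gamma\rho$.

Store the forests in top trees [2]. These allow us to identify trees, sum prices along paths, and count or list flagged nodes, in polylogarithmic time per operation or listed node. Ties below are broken by fixed identifiers.

For $u\ne v$, let $\hat d(u,v)$ be the least width of a cluster containing both. Then $d\le\hat d\le\gamma d$. Let $a(u,v)$ be $\hat d(u,v)$ plus the signed sum of prices along the corresponding tree path from $u$ to $v$. That path is a walk of length at most $\hat d(u,v)$ in the graph, so

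$$0\le a(u,v)-(p^*_v-p^*_u)\le2\gamma\,d(u,v). \tag{13}$$

For $o\in Y\subseteq X$, let $\varphi_{Y,o}$ be the distance from $o$ in the complete directed graph on $Y$ with costs $a$. By (13), there are no negative cycles. The function $\varphi_{Y,o}-p^*+p^*_o$ is the distance for the reduced costs in (13). Hence $\varphi_{Y,o}$ is $2\gamma$-good and vanishes at $o$. It can be computed in time $(\gamma|Y|)^{\mathcal O(1)}$ without knowing $p^*$.

**The hierarchy.** Put $k=\lceil\gamma\exp\sqrt{\log M\log\gamma}\rceil$ and $X_0=X$. Given $X_j$, designate one marked copy of a vertex of $X_j$ in each tree that has more than $k$ such copies. Let $X_{j+1}\subseteq X_j$ consist of the vertices with a designated copy. Then $|X_{j+1}|\le\gamma|X_j|/k$, and

$$Q\cap X_{j+1}=\emptyset\quad\Longrightarrow\quad|Q\cap X_j|\le k. \tag{14}$$

The last nonempty set $X_L$ has $L=\mathcal O(\sqrt{\log M/\log\gamma})$. Thus $k$ and $\gamma^{\mathcal O(L)}$ are both $M^{o(1)}$.

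A link, a cut, or a change to one marked copy of a vertex of $X_j$ affects at most two trees. It can be repaired by changing $\mathcal O(1)$ designations, which affects $\mathcal O(\gamma)$ marked copies at the next level. Each change to a forest therefore costs $\gamma^{\mathcal O(L)}=M^{o(1)}$ time. This proves the initialization and update bounds.

Some cluster contains all of $X$, so (14) gives $|X_L|\le k$. On $X_L$, we use the function $\varphi_{X_L,o}$, where $o$ is its least vertex.

**The extension.** Suppose that $p'$ is $K'$-good on $X_{j+1}\ne\emptyset$, where $K'\ge\gamma$. Put $\varrho(v)=d(v,X_{j+1})$.

For a cluster $Q$ that meets $X_j$ but not $X_{j+1}$, let $v_Q$ be the least vertex of $Q\cap X_j$. Among the clusters that contain $v_Q$ and meet $X_{j+1}$, take one of least width $\hat\varrho_Q$. Let $o_Q$ be its least vertex in $X_{j+1}$. Then

$$\varrho(v_Q)\le d(v_Q,o_Q)\le\hat\varrho_Q\le\gamma\varrho(v_Q).$$

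Call $Q$ *active* if $4\gamma s(Q)\le\hat\varrho_Q$. In that case $s(Q)\le\varrho(v_Q)/4$, so every $v\in Q$ satisfies

$$s(Q)\le\varrho(v)/3,\qquad d(v,o_Q)\le2\gamma\varrho(v). \tag{15}$$

For an active cluster, put $Y_Q=(Q\cap X_j)\cup\{o_Q\}$ and $\varphi_Q=p'(o_Q)+\varphi_{Y_Q,o_Q}$. For $v\in X_j$, let $b_Q(v)$ be the minimum of $s(Q)$ and the distance from $v$ to $X_j\setminus Q$ in the complete graph on $X_j$ with lengths $\hat d$. The function $b_Q$ vanishes outside $Q$ and is $\gamma$-Lipschitz for $d$.

Let $\beta=\sum_Qb_Q$, where the sum is over active clusters. We claim that

$$\beta(v)\ge\varrho(v)/(8\gamma^2)\qquad(v\in X_j\setminus X_{j+1}). \tag{16}$$

The number $\rho=\varrho(v)/(8\gamma^2)$ is at least $1$, because all lengths are at least $M$. The ball of radius $\rho$ about $v$ lies in a cluster $Q$ with $\rho\le s(Q)\le\varrho(v)/(8\gamma)$. This cluster misses $X_{j+1}$, and $\hat\varrho_Q\ge\varrho(v_Q)\ge\varrho(v)/2$. It is therefore active, and $b_Q(v)\ge\rho$. This proves (16).

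Define $p=p'$ on $X_{j+1}$, and

$$p(v)=\frac1{\beta(v)}\sum_{Q\ni v\text{ active}}b_Q(v)\,\varphi_Q(v)\qquad(v\in X_j\setminus X_{j+1}). \tag{17}$$

**The Lipschitz bound.** Extend $p'-p^*$ to a $K'$-Lipschitz function on $X$ by

$$h(v)=\min_{o\in X_{j+1}}\{p'(o)-p^*_o+K'd(o,v)\}.$$

Put $\eta=p-p^*-h$ and $\eta_Q=\varphi_Q-p^*-h$. Each $\eta_Q$ is $3K'$-Lipschitz on $Y_Q$ and vanishes at $o_Q$. By (15) and (17),

$$|\eta_Q(v)|\le6\gamma K'\varrho(v)\quad(v\in Q\cap X_j),\qquad|\eta(v)|\le6\gamma K'\varrho(v)\quad(v\in X_j). \tag{18}$$

Take $u,v\in X_j$. If $d(u,v)\ge\varrho(v)/2$, then $\varrho(u)+\varrho(v)\le5d(u,v)$, and (18) gives $|\eta(u)-\eta(v)|\le30\gamma K'd(u,v)$.

Otherwise $0<\varrho(u)\le3\varrho(v)/2$, and both values are given by (17). Omitting products whose weight is zero, we have

$$\beta(v)\big(\eta(v)-\eta(u)\big)=\sum_Q\Big[b_Q(v)\big(\eta_Q(v)-\eta(u)\big)-b_Q(u)\big(\eta_Q(u)-\eta(u)\big)\Big].$$

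At most $2\gamma$ clusters contribute. If $Q$ contains both points, its term equals

$$b_Q(v)\big(\eta_Q(v)-\eta_Q(u)\big)+\big(b_Q(v)-b_Q(u)\big)\big(\eta_Q(u)-\eta(u)\big).$$

By (15) and (18), this is at most $21\gamma^2K'\varrho(v)d(u,v)$ in absolute value. If $Q$ contains only one of the points, its weight there is at most $\gamma d(u,v)$, and the same bound holds. By (16), we conclude that $|\eta(v)-\eta(u)|\le336\gamma^5K'd(u,v)$.

Thus $p$ is $337\gamma^5K'$-good on $X_j$. After $L$ extensions, we have a function on $X$ that is $\gamma^{\mathcal O(L+1)}=M^{o(1)}$-good.

**The query time.** Formula (17) involves at most $\gamma$ clusters. Each requires one value of $p'$ and, by (14), a local solution on at most $k+1$ vertices.

To compute $b_Q(v)$, it suffices to consider paths of $\hat d$-length less than $s(Q)$, stopped when they first leave $Q$. The last hop of such a path starts at some $u\in Q\cap X_j$ and lies in a cluster of width less than $s(Q)<\varrho(u)$. That cluster misses $X_{j+1}$, so it has at most $k$ vertices of $X_j$. A shortest-path computation on $\mathcal O(\gamma k^2)$ vertices therefore gives $b_Q(v)$.

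A query at level $j$ consequently makes at most $\gamma$ queries at level $j+1$ and does $(\gamma k)^{\mathcal O(1)}$ further work. Its total cost is $\gamma^L(\gamma k)^{\mathcal O(1)}=M^{o(1)}$. Queries change neither the forests nor the hierarchy, so they all refer to the same potential. □

## 6 Conclusion

Lazy evaluation does not require a decomposable regularizer. For convex penalties and constraints on the edges of any graph, the optimal adversarial regret can be attained deterministically in time almost linear in the input. Under the OMv conjecture, this cannot be done by following the FOBOS or RDA iterates. Our method instead uses the regret that it saves to pay for a larger tolerance.

The result is asymptotic. The time bound is amortized, its subpolynomial factor is too large for practical use, and the smoothed iterates need not contain exact zeros. It remains open whether a subpolynomial cost per nonzero is possible in every round, and whether the theorem extends to overlapping groups with Euclidean norms.
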